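# What Is a Stored Sample Path Worth? Minimax Rates for Online Risk Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online risk monitoring estimates a conditional exceedance probability from retained simulation output. The database holds whole sample paths, but the usual regression reads only each path's state on the monitoring date and its final outcome. We determine what the other dates are worth. Suppose that the $m$ risk factors are Markov, diffusive, and well sampled near the observed state, that their dynamics are unknown to the analyst, and that the exceedance probability has Hölder smoothness $s\ge2$. For every set of stored dates containing the monitoring date, one integral gives the minimax mean squared error at the observed state, up to constants independent of the set. With $n$ paths, the monitoring date alone gives $n^{-2s/(2s+m)}$. Whole paths remove exactly two dimensions when $m\ge3$, and the best $K$ dates replace $m$ by $m/\sum_{j=0}^{K-1}(2/m)^j$. The same integral gives the order of the optimal misclassification exponent at small margins. For time-homogeneous dynamics with $s>2$ and $m\ge5$, whole paths replace $m$ by $m-4$.

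**Keywords:** simulation analytics • nonparametric regression • minimax rate • temporal differences • classification

## 1. Introduction

Revaluing a large portfolio is expensive, and a risk manager who sees the market move can seldom wait for a new simulation study. Jiang et al. (2019) proposed keeping the output of an earlier study. Their database contains $n$ paths $\mathbf S_i(\cdot)$ of $m$ risk factors, each with an indicator $Y_i$ of whether the final loss exceeded a threshold. On the monitoring date, they fit a logistic regression of $Y_i$ on the simulated states for that date and evaluate it at the observed market state.

This regression reads one time slice of the database. Ignoring the later slices looks harmless, because the target depends only on the current state and the later market states have not yet been observed. However, a path that is far from the market state today may pass, tomorrow, through states that the market can reach. Its outcome is then informative. We ask how much such information the database holds, and which dates must be stored to retain it.

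We answer without assuming a logistic model, which Jiang et al. (2019, section 7.4) note can be misspecified. We assume that the risk factors are Markov, diffusive, and well sampled near the observed state, and that the exceedance probability has Hölder smoothness $s\ge2$ there. The analyst has the database but does not know the transition law. Put the monitoring date at time 0 and the horizon at time 1. Let $\mathcal T\ni0$ be the set of stored dates, and let $\tau(t)$ be the last stored date not later than $t$. Define

$$V(h)=\int_0^1\frac{dt}{(h^2+\tau(t))^{m/2}}.\tag{1}$$

Our main result is that the minimax mean squared error (MSE) has order $h^{2s}$, where $h$ solves $nh^{2s}=V(h)$. The constants do not depend on $\mathcal T$, and there is no logarithmic gap. We develop this result in three directions.

First, we compare storage schedules. For $m\ge3$, whole paths improve the rate from $n^{-2s/(2s+m)}$ to $n^{-2s/(2s+m-2)}$. Until this limit is reached, storing $N$ equally spaced dates is as good, up to constants, as simulating and revaluing $N$ times as many paths. We also find rate-optimal schedules with any fixed number of dates.

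Second, we classify the portfolio as safe or dangerous. If the exceedance probability is at least a small margin $\epsilon$ from the risk limit, the optimal error exponent per path has order $\epsilon^2/V(\epsilon^{1/s})$.

Third, we consider time-homogeneous dynamics, under which a path segment can be reused at other dates. For $s>2$ and $m\ge5$, the minimax rate from whole paths is $n^{-2s/(2s+m-4)}$.

### 1.1. Literature Review

Three lines of work bear on the question. The first concerns the reuse of simulation output. Hong and Jiang (2019) set out the general offline–online framework, and Wang et al. (2026) applied quantile regression forests within it, again using the current state as the predictor. When transition densities are known, likelihood ratios allow all paths to be pooled (Broadie and Glasserman 2004, Feng and Staum 2017). This gives an MSE of order $1/n$ if the weights have finite variance. Our problem is to pool paths using the database alone.

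The second concerns regression on later fitted values. This device is standard in option pricing (Carriere 1996, Tsitsiklis and Van Roy 2001), where local polynomials have also been used (Belomestny 2011), and it underlies temporal-difference learning (Sutton 1988). Our estimator belongs to this family. Cheikhi and Russo (2023) quantified its advantage for finite-state chains through trajectory pooling, which is the mechanism at work here. Karlsson et al. (2022) proved that intermediate observations reduce variance in Gaussian linear systems. In both settings, the competing estimators converge at the parametric rate.

The closest work is that of Mou (2025), who bounded the Sobolev error of least-squares temporal differences for a finely sampled stationary diffusion. He showed that ellipticity can make the variance grow sublinearly in the number of basis functions. For Fourier bases, balancing that term against the approximation error suggests the same resolution as in our time-homogeneous result. We treat pointwise error, time-dependent dynamics, and arbitrary observation dates, and we prove matching lower bounds. To our knowledge, the dependence of the minimax rate on the stored dates has not been determined before.

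The third concerns nonparametric rates. The one-slice rate is the classical rate of Stone (1980). Continuous observation is known to accelerate the estimation of a stationary density (Castellana and Leadbetter 1986), with a saving of two dimensions for classes of ergodic diffusions (Dalalyan and Reiß 2007, Strauch 2018). That saving comes from averaging one fixed density over time. Our regression function changes with time, and our main theorem uses no stationarity.

Section 2 formulates the problem. Section 3 presents the estimator and the main theorems, and Section 4 treats time-homogeneous dynamics. Section 5 works out particular schedules, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Statement

We measure time from the monitoring date, in units of the remaining horizon. The simulation therefore starts at some time $-u<0$ and ends at time 1. We place the origin of $\mathbb R^m$ at the observed market state and write $B$ for the closed unit ball.

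A *model* consists of a Markov process $\mathbf S(t)\in\mathbb R^m$ with filtration $\mathcal F_t$ and an $\mathcal F_1$-measurable exceedance indicator $Y\in\{0,1\}$ such that

$$\mathrm E[Y\mid\mathcal F_t]=p_t(\mathbf S(t)),\qquad t<1,$$

for functions $p_t:\mathbb R^m\to[0,1]$. The indicator may be a function of $\mathbf S(1)$, or it may include noise from an inner-level simulation. The target is $p_0(\mathbf 0)$.

### 2.1. The Data

A *schedule* is a closed set $\mathcal T\subset[-u,1]$ containing 0. It may depend on $n$. The database consists of $n$ independent records

$$\big((\mathbf S_i(t))_{t\in\mathcal T},\,Y_i\big),\qquad i=1,\dots,n.$$

We call $\mathbf S_1(t),\dots,\mathbf S_n(t)$ the *slice* at $t$.

### 2.2. The Model Class

Fix $s\ge2$ and a constant $\Lambda$, and let $k=\lceil s\rceil-1$.

**Assumption 1.** *For $0\le t\le1/2$, $\mathbf S(t)$ has a density on $B$ with values in $[1/\Lambda,\Lambda]$.*

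**Assumption 2.** *Let $0\le t<t+\Delta\le1/2$ and $\mathbf x\in B$. Given $\mathbf S(t)=\mathbf x$, the state $\mathbf S(t+\Delta)$ has a density on $B$ bounded by $\Lambda\Delta^{-m/2}$, and*

$$\Pr\{\|\mathbf S(t+\Delta)-\mathbf x\|>r\mid\mathbf S(t)=\mathbf x\}\le\Lambda e^{-r^2/(\Lambda\Delta)},\qquad0<r\le1.$$

**Assumption 3.** *For $0\le t\le1/2$, the derivatives of $p_t$ up to order $k$ are bounded by $\Lambda$ on $B$. Those of order $k$ are Hölder continuous on $B$ with exponent $s-k$ and constant $\Lambda$.*

Assumption 1 says that the simulation covers the observed state. Assumption 2 says that the risk factors move and spread on the Brownian scale. Assumption 3 requires no smoothness in time, and none near the horizon, where $p_t$ may approach an indicator.

We use the following bound of Aronson (1968). If $d\mathbf S=\mathbf b(t,\mathbf S)dt+d\mathbf W$ on $[-u,1]$, where $\mathbf W$ is a standard Brownian motion and $\|\mathbf b\|\le1$, then the transition density $f$ over any time $\Delta$ satisfies

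$$C^{-1}\Delta^{-m/2}e^{-C\|\mathbf x'-\mathbf x\|^2/\Delta}\le f(\mathbf x,\mathbf x')\le C\Delta^{-m/2}e^{-\|\mathbf x'-\mathbf x\|^2/(C\Delta)},\tag{2}$$

with $C$ depending only on $m$ and $u$. Such a process, started at a fixed point, satisfies Assumptions 1 and 2 for large $\Lambda$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and define the minimax MSE

$$R_n(\mathcal T)=\inf_{\hat p}\sup_{\mathcal P}\mathrm E\big[(\hat p-p_0(\mathbf 0))^2\big].$$

The infimum is over all estimators based on the database. Throughout, $\Lambda$ exceeds a constant depending only on $(m,s,u)$, so that $\mathcal P$ contains the Brownian models used in our lower bounds. Positive constants $c,C$, and the meaning of "large $n$," depend only on $(m,s,u,\Lambda)$ unless stated otherwise. **They never depend on $\mathcal T$.** We write $a\asymp b$ if $cb\le a\le Cb$.

Let $h_n$ be the unique positive solution of

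$$nh^{2s}=V(h).\tag{3}$$

The function $V$ is decreasing, and $V(\gamma h)\le\gamma^{-m}V(h)$ for $0<\gamma\le1$. Integrating over $[0,1]$ and over $[0,h^2]$ in (1) gives

$$2^{-m/2}\max\{1,h^{2-m}\}\le V(h)\le h^{-m},\qquad0<h\le1.\tag{4}$$

Consequently,

$$cn^{-1/(2s)}\le h_n\le n^{-1/(2s+m)},\qquad nh_n^m\ge ch_n^{2-2s}\ge ch_n^{-2}.\tag{5}$$

## 3. Regression Across Stored Dates

### 3.1. Basic Idea

The following calculation is only motivation. A regression with bandwidth $h$ averages about $nh^m$ paths. If their responses are the $Y_i$, its variance has order $1/(nh^m)$.

Suppose instead that we follow these paths for a short time $\Delta$. Their exceedance probabilities change by about $\sqrt\Delta$, which contributes variance $\Delta/(nh^m)$. We then pass each path's weight to its new neighbors and follow those. By time $t$, the weight has spread over about $n(h^2+t)^{m/2}$ paths. Weight can be passed only on stored dates, so the accumulated variance is about $V(h)/n$.

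The difficulty is that local polynomial weights have both signs, so repeated regression can amplify errors geometrically. Smoothers with nonnegative weights are stable (Gordon 1995), but they cannot exploit high smoothness. We use a smoother that reproduces polynomials and has only a small amount of negative weight.

### 3.2. The Estimator

Let $h=h_n$ and $\eta=1/\log n$. We first thin the schedule. Set $t_0=0$, and let $t_{j+1}$ be the first stored date in $[2t_j+h^2,1/2]$. Stop at the index $J$ for which no such date exists, and put $t_{J+1}=1$. Write

$$a_j=h^2+t_j,\qquad\Delta_j=t_{j+1}-t_j,\qquad\omega_j=\Delta_ja_j^{-m/2},\qquad0\le j\le J.\tag{6}$$

Next, take a date $t$, responses $Z_i$, and $\lambda\in\{\eta,1\}$. Let $\pi_{\mathbf x}$ be the least-squares polynomial of degree at most $k$ fitted to the pairs $(\mathbf S_i(t),Z_i)$ with $\|\mathbf S_i(t)-\mathbf x\|\le h$. The smoothed value at $\mathbf x$ is

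$$\pi_{\mathbf x}(\mathbf x)+\operatorname{average}\big\{Z_i-\pi_{\mathbf x}(\mathbf S_i(t)):\|\mathbf S_i(t)-\mathbf x\|\le\lambda h\big\}.\tag{7}$$

We set it to zero if the fit is not unique or the average is empty. It has the form $\sum_i\ell_i(\mathbf x)Z_i$, with weights depending only on the slice. Adding back smoothed residuals is a form of Tukey's (1977) twicing. Here its purpose is to make $\sum_i|\ell_i(\mathbf x)|$ close to one.

Define radii $\rho_0=0$ and $\rho_{j+1}=\rho_j+h+\Delta_j^{1/4}/16$ for $j<J$. Start with $Z_i^J=Y_i$, and perform two steps for $j=J,\dots,0$.

1. Let $\hat p_j$ be the smoother (7) applied to the responses $Z_i^j$ at date $t_j$. Use $\lambda=\eta$ if $j\ge1$ and $\lambda=1$ if $j=0$.
2. If $j\ge1$, set $Z_i^{j-1}=\hat p_j(\mathbf S_i(t_j))$ when $\|\mathbf S_i(t_j)\|\le\rho_j$, and $Z_i^{j-1}=Y_i$ otherwise.

The estimator $\hat p$ is $\hat p_0(\mathbf 0)$ truncated to $[0,1]$. Every stage uses the same $n$ paths, and no new simulation or revaluation is needed.

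### 3.3. Online Risk Estimation

The next two propositions are proved in Appendices B and C.

**Proposition 1.** *For large $n$, every schedule, and every model in $\mathcal P$, $\mathrm E[(\hat p-p_0(\mathbf 0))^2]\le Ch_n^{2s}$.*

Let $\Phi$ be the standard normal distribution function, and let KL denote Kullback–Leibler divergence.

**Proposition 2.** *Fix $\bar z\ge0$. There are constants $\theta,C>0$, depending also on $\bar z$, with the following property. For every schedule, $0<h\le1/8$, and $|z|\le\bar z$, the class $\mathcal P$ contains two models with targets $\Phi(z)$ and $\Phi(z)+\theta h^s$ whose laws $P^0,P^1$ for one record satisfy*

$$\mathrm{KL}(P^1\|P^0)\le Ch^{2s}/V(h).$$

*Both are Brownian motions with bounded drift, and in both $Y=\mathbf 1\{\mathbf e^\top\mathbf S(1)+z\ge0\}$, where $\mathbf e$ is the first coordinate vector.*

**Theorem 1.** *Let $m\ge1$ and $s\ge2$. For the class defined by Assumptions 1–3, all large $n$, and every schedule $\mathcal T$,*

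$$ch_n^{2s}\le R_n(\mathcal T)\le Ch_n^{2s}.$$

**Proof.** The upper bound is Proposition 1. By Tsybakov (2009, theorem 2.2), any test between two models based on $n$ records errs, under one of them, with probability at least

$$\tfrac14\exp\{-n\,\mathrm{KL}(P^1\|P^0)\}.\tag{8}$$

Take $z=0$ and $h=h_n$ in Proposition 2. By (3), the quantity (8) is at least $c$. Thus every estimator misses one of the two targets by at least $\theta h_n^s/2$ with probability at least $c$. ∎

**Remark 1.** The lower bound holds even if the portfolio is known and linear and the volatility is known. Also, dates before 0 do not enter (1), so storing them does not improve the rate.

### 3.4. Online Risk Classification

Fix a risk limit $\alpha\in(0,1)$, and let $I=\mathbf 1\{p_0(\mathbf 0)\le\alpha\}$ indicate a safe portfolio. Let $e_n(\mathcal T,\epsilon)$ be the minimax value of $\Pr\{\hat I\ne I\}$ over the models in $\mathcal P$ with $|p_0(\mathbf 0)-\alpha|\ge\epsilon$.

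**Theorem 2.** *Let $m\ge1$ and $s\ge2$. There are constants $c,C,\epsilon_0>0$, depending also on $\alpha$, such that for every schedule, $n\ge1$, and $0<\epsilon\le\epsilon_0$,*

$$\frac14\exp\left\{-\frac{Cn\epsilon^2}{V(\epsilon^{1/s})}\right\}\le e_n(\mathcal T,\epsilon)\le2\exp\left\{-\frac{cn\epsilon^2}{V(\epsilon^{1/s})}\right\}.$$

**Proof.** For the lower bound, apply Proposition 2 with $\Phi(z)=\alpha-\epsilon$ and $\theta h^s=2\epsilon$. Then $V(h)\asymp V(\epsilon^{1/s})$, and (8) gives the claim.

For the upper bound, choose $\gamma\in(0,1)$ with $C\gamma^{2s}\le1/4$, where $C$ is the constant in Proposition 1. Split the records into batches of size

$$n'=\big\lceil V(\gamma\epsilon^{1/s})/(\gamma^{2s}\epsilon^2)\big\rceil\asymp V(\epsilon^{1/s})/\epsilon^2.$$

For small $\epsilon$, Proposition 1 applies to each batch, and $h_{n'}\le\gamma\epsilon^{1/s}$. By Markov's inequality, each batch misclassifies with probability at most $1/4$. By Hoeffding's inequality, a majority vote errs with probability at most $e^{-\lfloor n/n'\rfloor/8}\le2e^{-n/(8n')}$. ∎

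Jiang et al. (2019) proved exponential decay of the misclassification probability when the logistic model is correct. Theorem 2 needs no parametric form and identifies the order of the best exponent. For $m\ge3$, whole paths raise that order from $\epsilon^{2+m/s}$ to $\epsilon^{2+(m-2)/s}$.

## 4. Time-Homogeneous Risk Factors

The drift in Proposition 2 depends on time, whereas many simulation models are time homogeneous. The function $p_t$ still changes with $t$ in such models, but a transition observed on one date can stand in for a transition on another.

Let $R_n^{\rm hom}$ be the minimax MSE from whole paths over the models in $\mathcal P$ whose transition laws depend only on elapsed time.

**Theorem 3.** *Let $s>2$ and let $n$ be large. If $m\ge5$, then*

$$R_n^{\rm hom}\asymp n^{-2s/(2s+m-4)}.$$

*If $m\le4$, then $c/n\le R_n^{\rm hom}\le C(\log n)^6/n$.*

The proof is in Appendix D. The estimator averages each backward step over many disjoint time intervals. The lower bound uses indicators that are random given $\mathbf S(1)$, as Section 2 permits. We do not claim that the logarithmic factor is sharp.

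## 5. Examples of Storage Schedules

Theorem 1 reduces the comparison of schedules to evaluating (1). The calculations are in Appendix E.

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) One slice gives $R_n(\{0\})\asymp n^{-2s/(2s+m)}$.*

*(b) Whole paths give $R_n([-u,1])\asymp R_n^*$, where*

$$R_n^*=\begin{cases}1/n,&m=1,\\(\log n)/n,&m=2,\\n^{-2s/(2s+m-2)},&m\ge3.\end{cases}$$

*(c) For $\mathcal T=\{0,1/N,\dots,(N-1)/N\}$, uniformly in $N\ge1$,*

$$R_n(\mathcal T)\asymp\max\big\{(nN)^{-2s/(2s+m)},\,R_n^*\big\}.$$

*(d) For fixed $K\ge1$, with constants depending also on $K$,*

$$\inf_{|\mathcal T|\le K}R_n(\mathcal T)\asymp n^{-2s/(2s+d_K)},\qquad d_K=\frac{m}{\sum_{j=0}^{K-1}(2/m)^j}.$$

*This rate is attained by $\{0,x_1,\dots,x_{K-1}\}$, where $h=n^{-1/(2s+d_K)}$, $x_0=h^2$, and $x_{j+1}=h^{-d_K}x_j^{m/2}$.*

In part (c), the sample size enters as $nN$ even though the portfolio was revalued only $n$ times. For $m\ge3$, this continues until $N$ has order $n^{2/(2s+m-2)}$. Part (d) shows that a single extra date already improves the exponent. Its schedule is designed for one monitoring date.

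**Table 1.** The dimension $d$ for which the minimax MSE has order $n^{-2s/(2s+d)}$

| $m$ | One slice | Best 2 dates | Best 3 dates | Whole paths | Whole paths, homogeneous |
|---|---|---|---|---|---|
| 1 | 1 | 1/3 | 1/7 | 0 | 0 |
| 2 | 2 | 1 | 2/3 | 0† | 0† |
| 3 | 3 | 9/5 | 27/19 | 1 | 0† |
| 5 | 5 | 25/7 | 125/39 | 3 | 1 |
| 10 | 10 | 25/3 | 250/31 | 8 | 6 |

*Note.* A dagger means up to logarithmic factors. The last column assumes $s>2$.

## 6. Conclusions and Future Research

Under Assumptions 1–3, every method that reads only the current slice loses a polynomial factor in worst-case MSE. The integral (1) measures how much of this loss any schedule recovers, and backward regression attains the resulting rate.

The results concern rates in fixed dimension with known smoothness, and we have not tested the estimator numerically. A saving of two or four dimensions matters most when the number of factors is moderate. It would be useful to combine the method with dimension reduction, to choose the bandwidth from the data, and to allow jumps, which Assumption 2 generally excludes.

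## Appendix A. Two Lemmas

**Lemma 1.** *For $0<h\le1/2$, the quantities in (6) satisfy $a_{j+1}\ge2a_j$ and $\Delta_j\ge a_{j+1}/2$ for $j<J$. Moreover, $J\le2\log_2(1/h)$ and*

$$V(h)\le\sum_{j=0}^J\omega_j\le CV(h).$$

**Proof.** The first three claims follow from $t_{j+1}\ge2t_j+h^2$ and $a_J\le1$. On $[t_j,t_{j+1})$ we have $h^2+\tau(t)\ge a_j$, which gives the left inequality.

If also $t\le1/2$, then $\tau(t)<2t_j+h^2$, so $h^2+\tau(t)\le2a_j$. Hence $\sum_{j<J}\omega_j\le2^{m/2}V(h)$. If $t_J\le1/4$, integration over $[1/4,1/2]$ gives $\omega_J\le CV(h)$. Otherwise $\omega_J\le2^m\le CV(h)$ by (4). ∎

Partition $\mathbb R^m$ into cubes of diameter $\eta h/2$. Call a slice *regular* if every cube $Q\subset B$ contains between $n|Q|/(2\Lambda)$ and $2\Lambda n|Q|$ of its points. By Assumption 1 and Chernoff's bound, a slice in $[0,1/2]$ is irregular with probability at most

$$C(\eta h)^{-m}\exp\{-cn(\eta h)^m\}.\tag{9}$$

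Put $\kappa_\lambda(\mathbf x)=\sum_{r\in\{h,\lambda h\}}r^{-m}\mathbf 1\{\|\mathbf x\|\le2r\}$, so that $\int\kappa_\lambda\le C$.

**Lemma 2.** *Let $n$ be large, $h\le1/4$, and $\lambda\in\{\eta,1\}$. On a regular slice with points $\mathbf S_i$, the weights of (7) have the following properties for $\|\mathbf x\|\le1/2$.*

*(a) $\ell_i(\mathbf x)=0$ if $\|\mathbf S_i-\mathbf x\|>h$, and $\sum_i|\ell_i(\mathbf x)|\le1+C\lambda$.*

*(b) If $f$ obeys the bounds of Assumption 3, then $|\sum_i\ell_i(\mathbf x)f(\mathbf S_i)-f(\mathbf x)|\le C\lambda h^s$.*

*(c) For every finite signed measure $\mu$ on $\{\|\mathbf x\|\le1/2\}$,*

$$\sum_i\Big(\int\ell_i\,d\mu\Big)^2\le\frac Cn\iint\kappa_\lambda(\mathbf x-\mathbf x')\,|\mu|(d\mathbf x)\,|\mu|(d\mathbf x').$$

**Proof.** By regularity, the ball of radius $r\in\{h,\eta h\}$ about $\mathbf x$ contains between $cnr^m$ and $Cnr^m$ points. Let $\boldsymbol\xi(\cdot)$ be the vector of monomials of degree at most $k$, and set

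$$\boldsymbol\xi_i=\boldsymbol\xi\big((\mathbf S_i-\mathbf x)/h\big)\mathbf 1\{\|\mathbf S_i-\mathbf x\|\le h\},\qquad H=\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^\top.$$

For a unit vector $\mathbf v$, sum over the cubes contained in the ball of radius $h$. After rescaling, these cubes cover $B$ except for volume at most $C\eta$, and $(\mathbf v^\top\boldsymbol\xi)^2$ varies by at most $C\eta$ on each. Therefore

$$\mathbf v^\top H\mathbf v\ge\frac{nh^m}{2\Lambda}\Big(\int_B(\mathbf v^\top\boldsymbol\xi)^2-C\eta\Big)\ge cnh^m.$$

Let $\nu_i$ be the uniform probability weights on the points within $\lambda h$ of $\mathbf x$. Then

$$\ell_i(\mathbf x)=\nu_i+\Big(\boldsymbol\xi(\mathbf 0)-\sum_l\nu_l\boldsymbol\xi_l\Big)^\top H^{-1}\boldsymbol\xi_i.$$

The vector in parentheses has norm at most $C\lambda$. The second term is thus bounded in absolute value by $C\lambda(nh^m)^{-1}\mathbf 1\{\|\mathbf S_i-\mathbf x\|\le h\}$. This proves (a).

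The smoother reproduces polynomials of degree $k$, and the Taylor remainder of $f$ at $\mathbf S_i$ is at most $C\|\mathbf S_i-\mathbf x\|^s$. The two terms of $\ell_i$ therefore contribute at most $C(\lambda h)^s$ and $C\lambda h^s$ to the error. This proves (b).

Finally, $|\ell_i(\mathbf x)|\le C\sum_{r\in\{h,\lambda h\}}(nr^m)^{-1}\mathbf 1\{\|\mathbf S_i-\mathbf x\|\le r\}$. At most $Cnr^m\mathbf 1\{\|\mathbf x-\mathbf x'\|\le2r\}$ points lie within $r$ of both $\mathbf x$ and $\mathbf x'$. Expanding the square for each $r$ proves (c). ∎

## Appendix B. Proof of Proposition 1

We read the backward recursion forward in time. The weights are then adapted, so no sample splitting is needed. Let $\mathcal G_t$ be the joint history of all $n$ paths up to $t$. The paths are conditionally independent given $\mathcal G_t$.

**Step 1: Weights.** By (5) and Lemma 1, $J\le C\log n$ and $\Delta_j\le a_{j+1}\le2^{j+1-J}$ for $j<J$. Hence, for large $n$,

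$$\rho_J+h\le(J+1)h+\frac{1}{16(1-2^{-1/4})}\le\frac12.$$

Let $G_j$ be the event that the slice at $t_j$ is regular, and let $\ell_i^j$ be the smoothing weights at that stage. Put $\chi_i^j=\mathbf 1\{\|\mathbf S_i(t_j)\|\le\rho_j\}$. Starting from the unit mass $\mu_0=\delta_{\mathbf 0}$, define

$$w_i^j=\mathbf 1_{G_j}\int\ell_i^j\,d\mu_j\quad(j\le J),\qquad\mu_{j+1}=\sum_iw_i^j\chi_i^{j+1}\delta_{\mathbf S_i(t_{j+1})}\quad(j<J).$$

The weight $w_i^j$ is $\mathcal G_{t_j}$-measurable and vanishes unless $\|\mathbf S_i(t_j)\|\le\rho_j+h$. Lemma 2(a) gives

$$\sum_i|w_i^j|\le C(1+C\eta)^J\le C,\tag{10}$$

and the same bound holds for the total variation of each $\mu_j$.

**Step 2: Error decomposition.** Write $P_i^j=p_{t_j}(\mathbf S_i(t_j))$ for $j\le J$, and $P_i^{J+1}=Y_i$. Define

$$A_j=\sum_iw_i^jP_i^j-\int p_{t_j}\,d\mu_j,\qquad M_j=\sum_iw_i^j(P_i^{j+1}-P_i^j),$$

$$X_j=\sum_iw_i^j(1-\chi_i^{j+1})(Y_i-P_i^{j+1})\qquad(j<J).$$

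On $G=\bigcap_jG_j$, the recursion gives

$$\int(\hat p_j-p_{t_j})\,d\mu_j=\int(\hat p_{j+1}-p_{t_{j+1}})\,d\mu_{j+1}+A_j+M_j+X_j$$

for $j<J$. For $j=J$, the left side equals $A_J+M_J$. Thus, on $G$,

$$\hat p_0(\mathbf 0)-p_0(\mathbf 0)=\sum_{j\le J}(A_j+M_j)+\sum_{j<J}X_j.\tag{11}$$

Lemma 2(b) and (10) give $\sum_j|A_j|\le C(1+J\eta)h^s\le Ch^s$ on $G$.

Let $v_j=\mathrm E\sum_i(w_i^j)^2$ and $\sigma=\sum_jv_j\Delta_j$, which is finite by (10). Assumption 3 and $0\le p_t\le1$ imply $|p_t(\mathbf x')-p_t(\mathbf x)|\le C\min\{1,\|\mathbf x'-\mathbf x\|\}$ for $0\le t\le1/2$, $\|\mathbf x\|\le1/2$, and all $\mathbf x'$. Integrating the tail bound in Assumption 2 then gives, whenever $w_i^j\ne0$,

$$\mathrm{Var}(P_i^{j+1}\mid\mathcal G_{t_j})\le C\Delta_j.\tag{12}$$

For $j=J$, this holds because $\Delta_J\ge1/2$. The $M_j$ are martingale differences, so conditional independence gives $\mathrm E(\sum_jM_j)^2\le C\sigma$.

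A path with $w_i^j\ne0$ and $\chi_i^{j+1}=0$ has moved more than $\Delta_j^{1/4}/16$. By Assumption 2, this has conditional probability at most

$$\Lambda\exp\{-c\Delta_j^{-1/2}\}\le C\Delta_j^2.\tag{13}$$

Given $\mathcal G_{t_{j+1}}$, the variables $Y_i-P_i^{j+1}$ are independent, centered, and bounded by one. Hence $\mathrm EX_j^2\le Cv_j\Delta_j^2$. The Minkowski and Cauchy–Schwarz inequalities yield $\mathrm E(\sum_jX_j)^2\le C\sigma\sum_j\Delta_j=C\sigma$.

By (5) and (9), $\Pr(G^c)\le1/n\le Ch^{2s}$ for large $n$. Because $\hat p$ is truncated to $[0,1]$,

$$\mathrm E[(\hat p-p_0(\mathbf 0))^2]\le Ch^{2s}+C\sigma.\tag{14}$$

**Step 3: Spreading of the weights.** Lemma 2(c) gives $v_0\le C/(nh^m)$. For $j\ge1$, it gives

$$v_j\le\frac Cn\,\mathrm E\sum_{i,i'}|w_i^{j-1}w_{i'}^{j-1}|\,\chi_i^j\chi_{i'}^j\,\kappa_\eta\big(\mathbf S_i(t_j)-\mathbf S_{i'}(t_j)\big).$$

For $i\ne i'$, condition on $\mathcal G_{t_{j-1}}$ and $\mathbf S_i(t_j)$, and apply the density bound of Assumption 2 to path $i'$. By (10), these terms contribute at most $C\Delta_{j-1}^{-m/2}/n$. For $i=i'$, use $\kappa_\eta(\mathbf 0)\le2(\eta h)^{-m}$. Since $\Delta_{j-1}\ge a_j/2$,

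$$v_j\le\frac{C}{na_j^{m/2}}+\frac{Cv_{j-1}}{n(\eta h)^m}.\tag{15}$$

Multiply by $\Delta_j$, sum, and apply Lemma 1 to obtain

$$\sigma\le\frac{CV(h)}n+C\eta^{-m}\sigma\max_{1\le j\le J}\frac{\Delta_j}{nh^ma_j}.\tag{16}$$

The last term is absent if $J=0$. We bound the ratio in two cases.

- If $a_j\ge h^{2-2/m}$, then (5) and $\Delta_j\le1$ bound it by $Ch^{2/m}$.
- Otherwise, Lemma 1 gives $\Delta_j\le CV(h)a_j^{m/2}\le CV(h)h^{m-1}$. Since $a_j\ge h^2$ and $nh^m=V(h)h^{m-2s}$, the ratio is at most $Ch^{2s-3}\le Ch$.

As $h\le n^{-1/(2s+m)}$, the last term of (16) is at most $\sigma/2$ for large $n$. Therefore $\sigma\le CV(h)/n=Ch^{2s}$, and (14) completes the proof. ∎

## Appendix C. Proof of Proposition 2

We perturb the drift at many time scales at once, using gaps in the schedule to hide the perturbations. Constants here may depend on $\bar z$.

Both models start from $\mathbf 0$ at time $-u$. Model 0 has no drift, so

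$$p_t^0(\mathbf x)=\Phi\big((x_1+z)/\sqrt{1-t}\big),\qquad\partial_1p_t^0(\mathbf x)\ge ce^{-2\|\mathbf x\|^2}\quad(0\le t\le1/2).\tag{17}$$

**Step 1: Time intervals.** Use (6) with the given $h$. Let $\mathcal J=\{j\le J:a_j\le1/32\}$ and $\Omega=\sum_{j\in\mathcal J}\omega_j$. The omitted $\omega_j$ sum to at most $32^{m/2}$. Since $h^2\le1/64$, we also have $\Omega\ge\sum_{j\in\mathcal J}\Delta_j\ge1/64$. Lemma 1 therefore gives $\Omega\ge cV(h)$.

Call $j\in\mathcal J$ *short* if $\Delta_j<4a_j$ and *long* otherwise. If $J\in\mathcal J$, it is long. For short $j$, let $U_j=[t_j,t_j+a_j)$. For long $j$, let

$$U_j=[t_j+a_j,\,t_j+2a_j),\qquad U_j'=[t_j+2a_j,\,\min\{t_{j+1},1/2\}).$$

These intervals lie in $[t_j,t_{j+1})$ and are disjoint, and $U_j\subset[0,3a_j]$. For long $j$, we have $|U_j'|\ge\Delta_j/4$, and the thinning rule shows that $U_j\cup U_j'$ contains no stored date.

**Step 2: The second model.** For $0\le t\le3a_j$, put

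$$\Gamma_j(t,\mathbf x)=\Big(\frac{4a_j}{4a_j-t}\Big)^{m/2}\exp\Big\{-\frac{\|\mathbf x\|^2}{2(4a_j-t)}\Big\}.$$

Then $(\partial_t+\frac12\nabla^2)\Gamma_j=0$ and $\Gamma_j(0,\mathbf 0)=1$. Let $\psi_j$ be the continuous function that equals one before $U_j$, is linear on $U_j$, and vanishes afterward. Define

$$\epsilon_j=\theta h^s\frac{\omega_j}{\Omega},\qquad p_t^1=p_t^0+\sum_{j\in\mathcal J}\epsilon_j\psi_j(t)\Gamma_j(t,\cdot),\qquad0\le t<1,$$

with each summand taken to be zero after $U_j$. Then $p_0^1(\mathbf 0)=\Phi(z)+\theta h^s$.

By scaling, the Hölder norm of order $s$ of $\Gamma_j(t,\cdot)$ is at most $Ca_j^{-s/2}\le Ch^{-s}$. The perturbation thus has Hölder norm at most $C\theta$. Because $h^2\le a_j\le1/32$, we also have

$$\Gamma_j\le2^me^{-\|\mathbf x\|^2/(8a_j)},\qquad|\partial_1\Gamma_j|\le Ca_j^{-1/2}e^{-\|\mathbf x\|^2/(16a_j)}\le Ch^{-1}e^{-2\|\mathbf x\|^2}.$$

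For small $\theta$, (17) now gives $\partial_1p_t^1\ge\frac12\partial_1p_t^0$. Let model 1 follow $d\mathbf S=\mathbf b(t,\mathbf S)dt+d\mathbf W$, where

$$\mathbf b(t,\mathbf x)=\frac{\epsilon_j\Gamma_j(t,\mathbf x)}{a_j\,\partial_1p_t^1(\mathbf x)}\,\mathbf e\quad\text{for }t\in U_j,$$

and $\mathbf b=\mathbf 0$ at all other times. On $U_j$,

$$\|\mathbf b(t,\mathbf x)\|\le C\epsilon_ja_j^{-1}e^{-\|\mathbf x\|^2/(16a_j)}\le C\theta h^{s-2}\le1\tag{18}$$

for small $\theta$. The drift is bounded and smooth in $\mathbf x$, so the equation has a unique strong solution. By (2), both models satisfy Assumptions 1 and 2.

Since $\psi_j'=-1/a_j$ on $U_j$, we have $(\partial_t+\frac12\nabla^2+\mathbf b^\top\nabla)p^1=0$ except at finitely many times. By Itô's formula, $p_t^1(\mathbf S(t))$ is a bounded martingale, and its limit as $t\to1$ is $Y$. Hence $p_t^1$ is the exceedance probability of model 1. For small $\theta$, both models satisfy Assumption 3.

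**Step 3: Divergence of the stored data.** We change the timing of the drift without changing any record. Under model 1, define

$$\boldsymbol\beta(t)=\begin{cases}\mathbf b(t,\mathbf S(t)),&t\in U_j,\ j\text{ short},\\[2pt]|U_j'|^{-1}\displaystyle\int_{U_j}\mathbf b(r,\mathbf S(r))\,dr,&t\in U_j',\ j\text{ long},\\[2pt]\mathbf 0,&\text{otherwise}.\end{cases}$$

This process is bounded and adapted. With $\mathbf W(-u)=\mathbf 0$, the process $\tilde{\mathbf S}(t)=\mathbf W(t)+\int_{-u}^t\boldsymbol\beta(r)\,dr$ agrees with $\mathbf S$ on $\mathcal T\cup\{1\}$. The record is therefore a function of $\tilde{\mathbf S}$.

We now use the standard entropy bound for an adapted drift (see Lehec 2013). By Girsanov's theorem, $\tilde{\mathbf S}$ is a Brownian motion under the measure with density $\exp\{-\int\boldsymbol\beta^\top d\mathbf W-\frac12\int\|\boldsymbol\beta\|^2dt\}$. Under that measure, the record has law $P^0$. The data-processing inequality gives

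$$\mathrm{KL}(P^1\|P^0)\le\tfrac12\,\mathrm E\int\|\boldsymbol\beta\|^2dt.$$

By (2), the density of $\mathbf S(t)$ is bounded by $C$ for $t\ge0$. Thus (18) implies

$$\mathrm E\int_{U_j}\|\mathbf b\|^2dt\le C\epsilon_j^2a_j^{m/2-1}.$$

For short $j$, this is at most $C\epsilon_j^2/\omega_j$ because $\Delta_j<4a_j$. For long $j$, the Cauchy–Schwarz inequality gives

$$\mathrm E\int_{U_j'}\|\boldsymbol\beta\|^2dt\le\frac{a_j}{|U_j'|}\,\mathrm E\int_{U_j}\|\mathbf b\|^2dt\le\frac{C\epsilon_j^2}{\omega_j}.$$

Summing yields $\mathrm{KL}(P^1\|P^0)\le C\theta^2h^{2s}/\Omega\le Ch^{2s}/V(h)$. ∎

## Appendix D. Proof of Theorem 3

**Upper bound.** Take $h=n^{-1/(2s+\max\{m-4,0\})}$. Since $s>2$, $nh^m$ grows as a positive power of $n$. Set $t_j=(2^j-1)h^2$ and $\Delta_j=a_j=2^jh^2$, and let $J$ be the first index with $\Delta_J\ge\eta^3$. Then $J\le C\log n$ and $t_J<2\eta^3$. Define $\rho_j$ as in Section 3.2, so that again $\rho_J+h\le1/2$ for large $n$.

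For $j<J$ and large $n$,

$$N_j:=\Big\lfloor\frac1{4(j+1)^2\Delta_j}\Big\rfloor\ge\frac1{8(j+1)^2\Delta_j}.$$

Starting from time 0, lay out $N_0$ consecutive intervals of length $\Delta_0$, then $N_1$ of length $\Delta_1$, and so on. Their total length is at most $\pi^2/24<1/2$. Let $r_{jl}$ be the left endpoint of interval $l$ at level $j$.

Split the paths into two halves. Obtain $\hat p_J$ by smoothing the $Y_i$ of the second half at date $t_J$. For the first half, write $\mathbf S_i^{jl}=\mathbf S_i(r_{jl}+\Delta_j)$ and $\chi_i^{jl}=\mathbf 1\{\|\mathbf S_i^{jl}\|\le\rho_{j+1}\}$. Let $\ell_i^{jl}$ be its smoothing weights at date $r_{jl}$. As before, use $\lambda=1$ at level 0 and $\lambda=\eta$ at the other levels. Define

$$\hat p_j(\mathbf x)=\frac1{N_j}\sum_{l,i}\ell_i^{jl}(\mathbf x)\,\chi_i^{jl}\,\hat p_{j+1}(\mathbf S_i^{jl}),\qquad j<J,$$

and report $\hat p_0(\mathbf 0)$ truncated to $[0,1]$.

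For the analysis, start from $\mu_0=\delta_{\mathbf 0}$. Let $w_i^{jl}=\int\ell_i^{jl}d\mu_j$ on a regular slice and zero otherwise, and put

$$\mu_{j+1}=\frac1{N_j}\sum_{l,i}w_i^{jl}\chi_i^{jl}\delta_{\mathbf S_i^{jl}}.$$

Define $w_i^J$ in the same way from the second half. Regularity refers to the half in use. Because the levels occur in chronological order, $w_i^{jl}$ is determined by the first half up to time $r_{jl}$. Averaging preserves (10). At most $Ch^{-2}$ slices are used, so by (9) all are regular with probability at least $1-1/n$.

The transition operator over time $\Delta_j$ maps $p_{t_{j+1}}$ to $p_{t_j}$ almost everywhere on $B$, by the martingale property and Assumption 1. Homogeneity and Assumption 1 therefore give

$$\mathrm E\big[p_{t_{j+1}}(\mathbf S_i^{jl})\mid\mathcal G_{r_{jl}}\big]=p_{t_j}(\mathbf S_i(r_{jl}))\quad\text{on }\{\mathbf S_i(r_{jl})\in B\}.\tag{19}$$

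When all slices are regular, (11) holds with $A_J,M_J$ as before and, for $j<J$,

$$A_j=\frac1{N_j}\sum_{l,i}w_i^{jl}p_{t_j}(\mathbf S_i(r_{jl}))-\int p_{t_j}\,d\mu_j,$$

$$M_j=\frac1{N_j}\sum_{l,i}w_i^{jl}\big[p_{t_{j+1}}(\mathbf S_i^{jl})-p_{t_j}(\mathbf S_i(r_{jl}))\big],$$

$$X_j=-\frac1{N_j}\sum_{l,i}w_i^{jl}(1-\chi_i^{jl})\,p_{t_{j+1}}(\mathbf S_i^{jl}).$$

On that event, $\sum_j|A_j|\le Ch^s$ as before. By (10) and (13), $|X_j|\le C$ and $\mathrm E|X_j|\le C\exp\{-c(\log n)^{3/2}\}$. Hence $\mathrm E(\sum_jX_j)^2\le C/n$.

Let $v_j=\max_l\mathrm E\sum_i(w_i^{jl})^2$ for $j<J$, and $v_J=\mathrm E\sum_i(w_i^J)^2$. By (19), the contributions of different intervals to the $M_j$ are orthogonal. The argument for (12) gives

$$\mathrm E\Big(\sum_{j<J}M_j\Big)^2\le C\sum_{j<J}\frac{v_j\Delta_j}{N_j},\qquad\mathrm EM_J^2\le v_J.$$

The recursion (15) also remains valid. To see this, apply Lemma 2(c) to $\mu_{j+1}$ and expand over pairs $(l,i),(l',i')$. Pairs with $l=l'$ are treated as in Appendix B. If $l<l'$, condition on $\mathcal G_{r_{jl'}}$. Both weights and the point $\mathbf S_i^{jl}$ are then known, while $\mathbf S_{i'}^{jl'}$ has density at most $\Lambda\Delta_j^{-m/2}$ on $B$ whenever its weight is nonzero. By (10), these pairs contribute at most $C\Delta_j^{-m/2}/n$ in total.

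Since $v_0\le C/(nh^m)$ and $n(\eta h)^m\to\infty$, induction in (15) gives $v_j\le C\Delta_j^{-m/2}/n$. The MSE is consequently at most

$$Ch^{2s}+\frac Cn\Big\{\sum_{j<J}(j+1)^2\Delta_j^{2-m/2}+(\log n)^{3m/2}\Big\}.$$

For $m\ge5$, the expression in braces is at most $Ch^{4-m}=Cnh^{2s}$. For $m\le4$, it is at most $C(\log n)^6$, and $h^{2s}=1/n$.

**Lower bound.** Fix a smooth function $g$ supported in the interior of $B$, with $g(\mathbf 0)=1$. For $0<r\le1$, define

$$\phi^0(\mathbf x)=\tfrac14\sin x_1,\qquad\phi^1(\mathbf x)=\phi^0(\mathbf x)+\theta r^sg(\mathbf x/r).$$

For small $\theta$, we have $|\phi^1|\le1/2$ everywhere and $\partial_1\phi^1\ge1/8$ on $B$. Start both models at $2\mathbf e$ with unit diffusion matrix. Model 0 has no drift. Model 1 has drift

$$\mathbf b=-\frac{(\nabla^2+1)\phi^1}{2\,\partial_1\phi^1}\,\mathbf e$$

on $B$ and zero drift elsewhere. Because $(\nabla^2+1)\phi^0=0$, this drift is smooth and supported in $rB$. Its norm is at most $C\theta r^{s-2}\le1$.

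In model $\iota\in\{0,1\}$, let $Y$ given the path be Bernoulli with mean $\frac12+\phi^\iota(\mathbf S(1))$. The generator of that model maps $\phi^\iota$ to $-\phi^\iota/2$, so

$$p_t^\iota=\tfrac12+e^{-(1-t)/2}\phi^\iota.$$

Together with (2), this shows that both models belong to $\mathcal P$. Their targets differ by $e^{-1/2}\theta r^s$.

The starting point is at distance one from $B$, so (2) bounds the density of $\mathbf S(t)$ on $B$ at all times. By Girsanov's theorem, the divergence between the path laws is at most $C\theta^2r^{2s+m-4}$. The Bernoulli mean in model 0 lies in $[1/4,3/4]$, so the indicators add at most $C\theta^2r^{2s+m}$.

For $m\ge5$, take $r=n^{-1/(2s+m-4)}$ with $\theta$ fixed. For $m\le4$, take $r=1$ and $\theta=cn^{-1/2}$. In both cases $n\,\mathrm{KL}\le C$, and (8) gives the stated lower bound. ∎

## Appendix E. Proof of Corollary 1

Because $V$ is decreasing, changing it by a bounded factor changes the root of (3) by a bounded factor.

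(a) Here $V(h)=h^{-m}$.

(b) Here $V(h)=V^*(h):=\int_0^1(h^2+t)^{-m/2}dt$. For $h\le1/2$, this has order $1$, $\log(1/h)$, or $h^{2-m}$ according as $m=1$, $m=2$, or $m\ge3$. By (5), $\log(1/h_n)\asymp\log n$.

(c) We have $V(h)=N^{-1}\sum_{l=0}^{N-1}(h^2+l/N)^{-m/2}$. Separating the first term and comparing the others with an integral gives

$$\max\{h^{-m}/N,\,V^*(h)\}\le V(h)\le h^{-m}/N+V^*(h).$$

The root for the maximum of two decreasing functions is the larger of their roots.

(d) Adding dates cannot increase $V$. For the lower bound, we may therefore suppose that the stored dates in $[0,1)$ are $0=r_0<\dots<r_{K-1}$. Put $r_K=1$, $y_j=h^2+r_j$, and $q=m/2$, with $h\le1$. By (1), $y_{j+1}-y_j\le V(h)y_j^q$. Integration over $[0,y_j/2]$ gives $V(h)\ge cy_j^{1-q}$. Together these imply $y_{j+1}\le CV(h)y_j^q$, and iteration gives

$$1\le y_K\le(CV(h))^{1+q+\dots+q^{K-1}}h^{2q^K}.$$

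Since $d_K=2q^K/(1+q+\dots+q^{K-1})$, we obtain $V(h)\ge ch^{-d_K}$.

For the upper bound, take $h$ and $x_j$ as stated. The inequality $d_K>m-2$ gives $x_1>x_0$, so the sequence increases. The formula for $d_K$ gives $x_K=1$. Hence

$$V(h)\le\sum_{j<K}x_{j+1}x_j^{-q}=Kh^{-d_K}=Knh^{2s},$$

so $h_n\le K^{1/(2s)}h$. Theorem 1 now gives all four parts. ∎
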